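\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Stability under Partial Withdrawal\\ in Partitioned Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partitioned matching game, countries pool their patient--donor pairs
and divide the value of a maximum-weight matching. The nucleon compares
each coalition's payoff with what it would get by leaving. A coalition can
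also withdraw only some of its pairs, match them privately, and still be
paid for the rest. We ask what fraction of the gain from its best deviation
can be guaranteed to every coalition, when payoffs are transferable and
gains are measured above the countries' separate values. Against complete
withdrawal, the best worst-case fraction is $2/3$, and it can be attained in
polynomial time. Against partial withdrawal among $n$ countries, it is
$\Theta(n^{-1/3})$. This holds for all nonnegative weights if reported pairs
cannot be taken back. For unit weights it holds, in expectation, even if
coalitions may reuse the pairs that the programme leaves unmatched. A rule
of optimal order comes from one linear program and its dual. It takes time
exponential in $n$ in general, and polynomial time when each country owns
at most two vertices, a case in which the impossibility bound already holds.
With one vertex per country, a constant fraction can be guaranteed.
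\end{abstract}

\section{Introduction}\label{sec:intro}

An international kidney exchange programme merges national pools of
incompatible patient--donor pairs. With two-way exchanges, the merged pool
is a graph, each country owns some of its vertices, and the programme
carries out a maximum-weight matching. It must then decide how much of the
resulting value each country is entitled to. Differences between
entitlements and actual transplants are recorded as credits
\cite{KVPS21,BBKPP25}. The cooperative game behind this decision is a
partitioned matching game.

Its core can be empty, so one looks for approximate stability. Aziz and
Cs\'aji \cite{AC26} propose the nucleon \cite{FKFH98} for this purpose. Its
first stage maximizes the fraction of its outside option that every
coalition receives. In ordinary matching games this fraction is at least
$2/3$ \cite{FK93,Vaz22}. Once players own several vertices, two further
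issues arise.

The first is the baseline. Much of a coalition's value may come from
domestic exchanges, which need no cooperation. A guarantee on total value
can then leave a country worse off than it is alone. Suppose three countries
own one vertex each of a unit-weight triangle, and a fourth owns both ends
of a separate unit-weight edge. By the direct-sum lemma of \cite{AC26}, the
nucleon pays the fourth country $4/5$, although it can secure $1$. We
therefore give each country its own value first and compare only the
\emph{gains} above it. For ordinary matching games this changes nothing.

The second is the outside option. A group of countries need not leave the
programme in order to trade among themselves. They can keep some pairs in a
private pool and report the others. Partial participation is well documented
for hospitals \cite{AAAFK19}. It also changes the game that the programme
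sees, and hence the entitlements. A coalition to which the nucleon gives
nothing may obtain half of the total gain by withholding one vertex
(Example~\ref{ex:nucleon}).

What can be promised to every coalition when partial withdrawal counts as an
outside option? We say that a rule has \emph{withholding ratio} at most
$\lambda$ if no coalition can multiply its gain by more than $\lambda$ in
this way. The reciprocal $1/\lambda$ is the counterpart of the nucleon's
first-stage guarantee.

\paragraph{Our contributions} We determine the best ratio up to a constant
factor.
\begin{enumerate}
\item \emph{Partial withdrawal.} For $n$ countries, the optimal withholding
 ratio lies between $n^{1/3}/3$ and $10n^{1/3}$ (Theorem~\ref{thm:main}(a)).
 We prove this in two settings. In the first, weights are arbitrary and
 reported pairs are committed to the programme. In the second, weights are
 one, a coalition may also reuse its unmatched reported pairs, and payoffs
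 are taken in expectation.
\item \emph{The trade-off with stability.} Suppose every coalition must also
 receive a fraction $\alpha\leq3/5$ of its gain from leaving. In both
 settings the optimal ratio is then $\Theta(n^{1/3}+\alpha^2n)$
 (Theorem~\ref{thm:main}(b)).
\item \emph{Complete withdrawal.} In every weighted partitioned matching
 game, all coalitions can simultaneously receive $2/3$ of their gain from
 leaving. Such an allocation can be found in polynomial time
 (Theorem~\ref{thm:twothirds}).
\end{enumerate}

The rule behind the upper bound makes three payments. One is an equal share,
which satisfies coalitions that are large relative to their gain. One is a
primal solution of a linear program, which satisfies the remaining
coalitions but can be manipulated. The third is proportional to the loads in
a dual solution. These loads bound how far a coalition can move the primal
solution, so the rule pays countries in advance for their power to
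manipulate it. The rule needs time exponential in $n$ in general, and
polynomial time when each country owns at most two vertices. Its advantage
is asymptotic: dividing the gain equally has ratio at most $n$, which is
below $10n^{1/3}$ for $n\leq31$.

The lower bounds use unit-weight bipartite graphs with at most two vertices
per country. Two boundary results explain our hypotheses. With one vertex
per country, ratio $4$ is attainable (Theorem~\ref{thm:widthone}). With
arbitrary weights \emph{and} reuse of unmatched pairs, every rule that
selects a maximum-weight matching has ratio at least $n-2$
(Proposition~\ref{prop:weighted}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model}
gives the model and the main theorem. Section~\ref{sec:twothirds} treats
complete withdrawal. Section~\ref{sec:rule} constructs the rule,
Section~\ref{sec:lower} proves the lower bounds, and
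Section~\ref{sec:boundary} covers the boundary cases.

\section{Related work}\label{sec:related}

\paragraph{Multiplicative stability}
Faigle and Kern \cite{FK93} and Vazirani \cite{Vaz22} prove the $2/3$
guarantee for ordinary matching games. Our proof of
Theorem~\ref{thm:twothirds} extends the fact behind it, that two thirds of a
fractional matching lies in the matching polytope. Benedek et al.\
\cite{BBKPP25} classify the complexity of core problems for partitioned
matching games. Aziz and Cs\'aji \cite{AC26} compute the nucleon of ordinary
matching games combinatorially and show that it is NP-hard to compute when
countries own three vertices. Stability without transfers is studied in
\cite{CKM24,CN26}. In the stability notions of these papers, a deviating
coalition leaves the programme altogether.

\paragraph{Withholding in kidney exchange}
Ashlagi and Roth \cite{AR14} and Ashlagi et al.\ \cite{AFKP15} study a single
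hospital that hides pairs. Our rematching model extends the deviation in
\cite{AFKP15} to coalitions. Their mechanisms have no transfers and give up
some transplants to obtain incentives. We keep the matching optimal, use
transfers, and relax the incentive constraint instead. Hajaj et al.\
\cite{HDHSS15} use credits to give individual centres incentives over many
rounds.

\paragraph{Manipulation of endowments}
Postlewaite \cite{Pos79} shows that efficient and individually rational
exchange mechanisms can be manipulated by withholding. Young \cite{You85}
shows that core selections cannot be coalitionally monotone. Both results
concern exact requirements. The withholding ratio is a coalitional analogue
of the incentive ratio of Chen, Deng and Zhang \cite{CDZ11}. We know of no
earlier bounds on it for these games.

\paragraph{Techniques}
Our linear program combines the per-member slack of the weak
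$\varepsilon$-core \cite{SS66} with a subsidy as in the cost of stability
\cite{BEM09}. The graphs in the lower bound translate the series
construction of Kalai and Zemel \cite{KZ82} from flows to matchings. The
greedy payoffs and the telescoping argument in Theorem~\ref{thm:widthone}
follow Kumabe and Yoshida \cite{KY24}, who use them to obtain Lipschitz
continuous allocations.

\section{Preliminaries}\label{sec:model}

\subsection{Markets and gains}

Fix a set $N=\{1,\ldots,n\}$ of \textbf{countries}, with $n\geq2$. A
\textbf{market} $H$ is a finite simple graph $(V,E)$ with weights
$w:E\to\R_{\geq0}$ and a partition of $V$ into possibly empty \textbf{pools}
$V_p$, $p\in N$. Its \textbf{width} is $\max_p|V_p|$. Statements about
running time assume rational weights. For $Y\subseteq V$, let $\nu(Y)$ be the
maximum weight of a matching in the subgraph induced by $Y$. For a coalition
$S\subseteq N$ and $x\in\R^N$, write $V_S=\bigcup_{p\in S}V_p$ and
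$x(S)=\sum_{p\in S}x_p$.

The partitioned matching game has values $v(S)=\nu(V_S)$. Let $s_p=\nu(V_p)$
be the value of country $p$ alone. The \textbf{gain game} and the
\textbf{total gain} are
\[
 u(S)=v(S)-s(S),\qquad G=u(N).
\]
Since $\nu$ is superadditive, $u$ is nonnegative and nondecreasing under
inclusion. We write $M_0$ for a union of maximum-weight matchings of the
individual pools, so $w(M_0)=s(N)$.

\subsection{Rules and withholding}

A \textbf{rule} assigns to each market a lottery over its maximum-weight
matchings and a vector of \textbf{shares} $y\in\R^N_{\geq0}$ with $y(N)=G$.
The programme carries out the matching that is drawn. Country $p$ receives
the payoff $s_p+y_p$, with transferable credits covering any difference from
its actual transplants. A rule may use the whole graph, and need not be
symmetric or continuous. Random shares are covered by taking expectations.
A rule is \textbf{$\alpha$-stable} if $y(S)\geq\alpha u(S)$ for every market
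and every coalition $S$.

Now let a nonempty coalition $Q$ \textbf{withhold} a set $X\subseteq V_Q$.
The rule is applied to $H'=H-X$, and primes will denote quantities of this
market. After the programme has chosen a matching $M$ of $H'$, the coalition
matches a \textbf{private pool} $Y$ optimally. In the \textbf{committed
model}, $Y=X$. In the \textbf{rematching model}, $Y$ also contains the
vertices of $V_Q\setminus X$ that $M$ leaves uncovered. The coalition
receives $s'(Q)+y'(Q)+\nu(Y)$. Its expected gain above $s(Q)$ is therefore
\begin{equation}\label{eq:gain}
 g(Q,X)=y'(Q)+\Ex\,d(M),\qquad\text{where}\quad d(M)=\nu(Y)+s'(Q)-s(Q).
\end{equation}
The term $d(M)$ can be positive, through private international exchanges, or
negative, when withholding breaks up domestic ones.

\begin{definition}[Withholding ratio]
The \textbf{withholding ratio} of a rule is the least $\lambda$ such that
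$g(Q,X)\leq\lambda\,y(Q)$ for every market, every nonempty coalition $Q$ and
every $X\subseteq V_Q$. It is infinite if there is no such $\lambda$.
\end{definition}

The same definitions apply to a rule defined on a class of markets that is
closed under deleting vertices and contains a market with $G>0$.

\begin{lemma}\label{lem:basic}
The following hold in both models.
\begin{enumerate}
\item[(a)] $d(M)\leq G-G'$ for every maximum-weight matching $M$ of $H'$.
 Hence $g(Q,X)\leq G$.
\item[(b)] A rule whose shares are always at least $\eta G/n$, where
 $\eta>0$, has ratio at most $n/\eta$.
\item[(c)] If a rule has finite ratio $\lambda$, then $\lambda\geq1$ and the
 rule is $(1/\lambda)$-stable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matching $M$ avoids $Y$, so $v'(N)+\nu(Y)\leq v(N)$. Subtract $s(N)$
and use $s'_p=s_p$ for $p\notin Q$ to get $G'+d(M)\leq G$. The second claim
follows from $y'(Q)\leq G'$. Part~(b) is immediate from~(a).

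(c) Taking $Q=N$ and $X=\emptyset$ in a market with $G>0$ gives
$\lambda\geq1$. Taking $X=V_Q$ gives $d(M)=u(Q)$, so
$u(Q)\leq g(Q,X)\leq\lambda y(Q)$.
\end{proof}

\begin{example}[The nucleon has infinite ratio]\label{ex:nucleon}
Let $n=3$, and consider a rule that chooses a core allocation whenever one
exists, as the nucleon and the nucleolus do. Let countries $1$ and $2$ own
the two ends of a unit-weight edge, and let the third pool be empty. Then
$y_1+y_2=1$, and we may assume $y_1\geq1/2$. Now give country $3$ a vertex
joined to that of country $2$ by a unit-weight edge. The only core allocation
of this market is $(0,1,0)$. The coalition $\{1,3\}$ receives nothing, but it
gains at least $1/2$ by withholding the new vertex.
\end{example}

\subsection{The main theorem}

We consider two settings:
\begin{enumerate}
\item[(C)] all markets, in the committed model;
\item[(R)] all markets with unit weights, in the rematching model.
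\end{enumerate}

\begin{theorem}\label{thm:main}
The following hold in each of the settings \textup{(C)} and \textup{(R)}.
\begin{enumerate}
\item[(a)] Some rule has withholding ratio at most $10n^{1/3}$, and every
 rule has withholding ratio at least $n^{1/3}/3$.
\item[(b)] For $0\leq\alpha\leq3/5$, the infimum of the withholding ratios
 of $\alpha$-stable rules is $\Theta(n^{1/3}+\alpha^2n)$, with absolute
 constants.
\end{enumerate}
The lower bounds hold even for rules defined only on unit-weight bipartite
markets of width at most two.
\end{theorem}

\section{Two thirds of the gain}\label{sec:twothirds}

We begin with complete withdrawal. The result also supplies the budget bound
for the rule of the next section.

\begin{theorem}\label{thm:twothirds}
For every market, there is a vector $z\in\R^N_{\geq0}$ with
\[
 z(S)\geq u(S)\quad(S\subseteq N),\qquad z(N)\leq\tfrac32G,
\]
and one can be found in polynomial time. Hence there is a polynomial-time
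$2/3$-stable rule.
\end{theorem}

In particular, every nucleon allocation of the gain game gives each coalition
at least $2/3$ of its gain. For $n\geq3$ the constant is optimal, as the
unit-weight triangle with three owners shows.

We use Edmonds' theorem \cite{Edm65}: the convex hull of the incidence
vectors $\chi^M$ of matchings consists of the vectors $\xi\in\R^E_{\geq0}$
with $\xi(\delta(i))\leq1$ for all $i\in V$ and $\xi(E[U])\leq(|U|-1)/2$ for
all $U\subseteq V$ of odd size. Here $\delta(i)$ is the set of edges at $i$,
and $E[U]$ is the set of edges inside $U$.

\begin{lemma}\label{lem:polytope}
Let $\xi\in\R^E_{\geq0}$ satisfy the degree inequalities and every odd-set
inequality that is tight at $\chi^{M_0}$. Then
$\frac13\chi^{M_0}+\frac23\xi$ lies in the matching polytope.
\end{lemma}

\begin{proof}
Only the odd sets $U$ that are not tight at $\chi^{M_0}$ need checking. Such
a set contains at most $(|U|-3)/2$ edges of $M_0$. The degree inequalities
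give $\xi(E[U])\leq|U|/2$, and
$\frac13\cdot\frac{|U|-3}{2}+\frac23\cdot\frac{|U|}{2}=\frac{|U|-1}{2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twothirds}]
\step{Price the changes to $M_0$.}
A \emph{cell} is an edge of $M_0$ or a vertex that $M_0$ leaves uncovered.
Each cell belongs to one country. A matching $M$ \emph{changes} an edge cell
if it omits that edge, and a vertex cell if it covers that vertex. Let $C(M)$
be the set of cells that $M$ changes. Consider the program
\begin{equation}\label{eq:cells}
 \min\Bigl\{\sum_a b_a:\ b\geq0,\ \sum_{a\in C(M)}b_a\geq w(M)-w(M_0)
 \text{ for every matching }M\Bigr\},
\end{equation}
with one variable for each cell. Take an optimal $b$, and let $z_p$ be its
sum over the cells of country $p$. For a coalition $S$, let $M$ consist of a
maximum-weight matching on $V_S$ and the edges of $M_0$ outside $V_S$. Then
$w(M)-w(M_0)=u(S)$, and $M$ changes only cells of $S$. Thus $z(S)\geq u(S)$.

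\step{Bound the optimum.}
By duality there are numbers $\mu_M\geq0$ with
$\sum_{M:\,a\in C(M)}\mu_M\leq1$ for each cell $a$ and
$z(N)=\sum_M\mu_M\bigl(w(M)-w(M_0)\bigr)$. Put
\[
 \xi=\chi^{M_0}+\sum_M\mu_M\bigl(\chi^M-\chi^{M_0}\bigr).
\]
Any inequality that holds for all matchings and is tight at $\chi^{M_0}$ also
holds at $\xi$. The nonnegativity and degree inequalities that are not tight
are $\xi_e\geq0$ for an edge cell $e$ and $\xi(\delta(i))\leq1$ for a vertex
cell $i$. These are exactly the dual constraints. Lemma~\ref{lem:polytope}
therefore gives a point of the matching polytope with weight
$w(M_0)+\frac23z(N)$. This weight is at most $v(N)$, so $z(N)\leq\frac32G$.

\step{Compute the shares.}
Raise the weight of each edge cell $e$ by $b_e$, and lower the weight of each
edge by $b_i$ for each of its ends $i$ that is a vertex cell. A vector
$b\geq0$ is feasible in \eqref{eq:cells} exactly when $M_0$ has maximum
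weight after this change. One matching computation thus separates the
constraints, and the ellipsoid method solves \eqref{eq:cells} in polynomial
time \cite{GLS88}. Finally, take $y=Gz/z(N)$ if $G>0$, and $y=0$ otherwise.
\end{proof}

\section{A rule with ratio \texorpdfstring{$O(n^{1/3})$}{O(n\textasciicircum(1/3))}}\label{sec:rule}

\begin{theorem}\label{thm:rule}
Let $0<\alpha\leq1/6$. In each of the settings \textup{(C)} and \textup{(R)}
there is an $\alpha$-stable rule with withholding ratio at most
\[
 48\alpha^2n+\frac{3}{2\alpha}.
\]
For rational $\alpha$, it can be computed in time $2^{O(n)}$ times a
polynomial in the input length, and in polynomial time on markets of width at
most two.
\end{theorem}

Section~\ref{sec:shares} defines the shares and Section~\ref{sec:lottery} the
lottery. Section~\ref{sec:sensitivity} bounds the effect of withholding on
the linear program, and Section~\ref{sec:analysis} completes the proof.

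\subsection{The shares}\label{sec:shares}

Put $k=3\alpha n$. For a market with gain game $u$, consider the dual pair of
programs
\begin{align}
 \Phi&=\min\bigl\{kt+h(N):\ t\geq0,\ h\in\R^N_{\geq0},\
        t|S|+h(S)\geq u(S)\text{ for all }S\neq\emptyset\bigr\}
        \label{eq:primal}\\
 &=\max\Bigl\{\sum_{S\neq\emptyset}\pi_Su(S):\ \pi\geq0,\
        c_p\leq1\text{ for all }p,\ c(N)\leq k\Bigr\},\label{eq:dual}
\end{align}
where $c_p=\sum_{S\ni p}\pi_S$ is the \textbf{load} of country $p$. Fix
optimal solutions $(t,h)$ and $\pi$ for each market; any choice will do. From
now on, write $z_p=t+h_p$. Theorem~\ref{thm:twothirds} provides a feasible
solution with $t=0$, so
\begin{equation}\label{eq:budget}
 \Phi\leq\tfrac32G.
\end{equation}
The shares are
\begin{equation}\label{eq:shares}
 y_p=\alpha h_p+\frac{G}{4k}\,c_p+r,
\end{equation}
where $r$ is chosen so that $y(N)=G$. Summed over $N$, each of the first two
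terms is at most $G/4$. Also $\alpha t\leq\alpha\Phi/k\leq G/(2n)$. Hence
\begin{equation}\label{eq:r}
 \alpha t\leq\frac{G}{2n}\leq r\leq\frac Gn .
\end{equation}
It follows that $y(S)\geq\alpha z(S)\geq\alpha u(S)$, so the rule is
$\alpha$-stable.

\subsection{The lottery}\label{sec:lottery}

With rematching, a country can hide the domestic partner of a vertex. That
vertex then appears to be available to other countries, and the pretence
costs nothing unless the programme uses it. The lottery makes such reports
costly.

For $S\subseteq N$, we define two matchings $L_S$ and $M_S$. The matching
$L_S$ has maximum weight on $V_S$ and agrees with $M_0$ outside $V_S$. The
matching $M_S$ has maximum weight in the whole market. In setting~(C), they
are otherwise arbitrary. In setting~(R), we obtain $L_S$ from $M_0$ by
augmenting inside $V_S$, and $M_S$ from $L_S$ by augmenting in the whole
graph. Augmentation never uncovers a vertex. Thus in setting~(R), $M_S$
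covers every vertex covered by $L_S$ or by $M_0$.

Call $S$ \textbf{valuable} if $u(S)>6\alpha G$. The rule draws each valuable
coalition $S$ with probability $4\alpha\pi_S$, draws $S=\emptyset$ with the
remaining probability, and carries out $M_S$. If $G=0$, no coalition is
valuable. Otherwise the probabilities of the valuable coalitions sum to at
most $4\alpha\Phi/(6\alpha G)\leq1$, by \eqref{eq:budget}. In setting~(C) the
draw has no effect on payoffs, and we keep it only to treat both settings at
once.

For the rest of this section, let $Q$ withhold $X$, and put $q=|Q|$. Let
$d_S=d(M'_S)$ be the term in \eqref{eq:gain} when the rule draws $S$ in the
reported market $H'$.

\begin{lemma}\label{lem:private}
For every $S\subseteq N$, we have $d_S\leq u(Q)$ and
$u'(S)+d_S\leq u(S\cup Q)$.
\end{lemma}

\begin{proof}
Let $Y\subseteq V_Q$ be the private pool when $M'_S$ is carried out. In both
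settings, $M'_0$ and $L'_S$ avoid $Y$. The edges of $M'_0$ inside $V_Q$ have
weight $s'(Q)$. Adding an optimal matching on $Y$ shows that
$s'(Q)+\nu(Y)\leq v(Q)$, which is the first claim. The edges of $L'_S$ inside
$V_{S\cup Q}$ have weight $u'(S)+s'(S\cup Q)$, so in the same way
\[
 u'(S)+s'(S\cup Q)+\nu(Y)\leq v(S\cup Q).
\]
Subtract $s(S\cup Q)$ and use $s'_p=s_p$ for $p\notin Q$.
\end{proof}

Define $\ell_S=z(Q)-d_S$, and let $\ell$ be its expectation under the lottery
of $H'$. Lemma~\ref{lem:private} and $z(Q)\geq u(Q)$ show that $\ell_S\geq0$.
By \eqref{eq:gain} and Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:loss}
 g(Q,X)=y'(Q)+z(Q)-\ell,\qquad G'\leq G+\ell .
\end{equation}
We will charge part of the new share $y'(Q)$ to the loss $\ell$.

\subsection{How far withholding moves the program}\label{sec:sensitivity}

\begin{lemma}\label{lem:sensitivity}
The primal solution of the reported market satisfies
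\[
 \alpha h'(Q)\leq3\alpha G\,c(Q)+\frac{\ell}{2}+12\alpha^2qG'.
\]
\end{lemma}

\begin{proof}
We evaluate the primal solution of each market against the dual solution of
the other. Note that $u'(S)=u(S)$ whenever $S\cap Q=\emptyset$.

\step{Bound the new optimum from above.}
If $S$ avoids $Q$, then $u'(S)\leq z(S)$. If $S$ meets $Q$ and is valuable in
$H'$, we use Lemma~\ref{lem:private}:
\[
 u'(S)\leq z(S\cup Q)-d_S\leq z(S)+\ell_S .
\]
Every remaining coalition meets $Q$ and has $u'(S)\leq6\alpha G'$. The total
$\pi'$-weight of these coalitions is at most $c'(Q)\leq q$. Since all
$\ell_S$ are nonnegative, the sum of $\pi'_S\ell_S$ over the valuable
coalitions of $H'$ is at most $\ell/(4\alpha)$. Finally,
$\sum_S\pi'_Sz(S)=t\,c'(N)+\sum_pc'_ph_p\leq\Phi$. Together these give
\begin{equation}\label{eq:up}
 \Phi'=\sum_S\pi'_Su'(S)\leq\Phi+\frac{\ell}{4\alpha}+6\alpha qG'.
\end{equation}

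\step{Bound the old optimum from above.}
If $S$ avoids $Q$, then $u(S)\leq z'(S)$, and in any case $u(S)\leq G$. Thus
$u(S)\leq z'(S)+G|S\cap Q|$ for every $S$. Summing with weights $\pi_S$ gives
\begin{equation}\label{eq:down}
 \Phi\leq t'c(N)+\sum_pc_ph'_p+G\,c(Q)
     \leq\Phi'-\sum_p(1-c_p)h'_p+G\,c(Q).
\end{equation}

\step{Combine the bounds.}
Adding \eqref{eq:up} and \eqref{eq:down} yields
\[
 \sum_p(1-c_p)h'_p\leq G\,c(Q)+\frac{\ell}{4\alpha}+6\alpha qG'.
\]
Every term on the left is nonnegative. If $c(Q)\leq1/2$, the left side is at
least $h'(Q)/2$, and multiplying by $2\alpha$ proves the lemma. If
$c(Q)>1/2$, then \eqref{eq:budget}, \eqref{eq:loss} and $\alpha\leq1/6$ give
\[
 \alpha h'(Q)\leq\tfrac32\alpha G'\leq\tfrac32\alpha(G+\ell)
 \leq3\alpha G\,c(Q)+\tfrac14\ell .\qedhere
\]
\end{proof}

\subsection{The withholding ratio}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
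Stability was shown in Section~\ref{sec:shares}.

\step{The share after withholding.}
In $H'$, the last two terms of \eqref{eq:shares} give each country at most
$G'/(12\alpha n)+G'/n\leq G'/(4\alpha n)$. With Lemma~\ref{lem:sensitivity},
\begin{equation}\label{eq:newshare}
 y'(Q)\leq3\alpha G\,c(Q)+\frac\ell2+\beta G',\qquad\text{where}\quad
 \beta=q\Bigl(12\alpha^2+\frac1{4\alpha n}\Bigr).
\end{equation}

\step{The share before withholding.}
Write $y(Q)=A+B+C$, with $A=\alpha h(Q)$, $B=G\,c(Q)/(4k)$ and $C=qr$. By
\eqref{eq:r} and the choice of $k$,
\begin{equation}\label{eq:parts}
 z(Q)\leq\frac{A+C}{\alpha},\qquad
 3\alpha G\,c(Q)=36\alpha^2n\,B,\qquad
 \beta G\leq\Bigl(24\alpha^2n+\frac1{2\alpha}\Bigr)C .
\end{equation}

\step{Comparison.}
Suppose $\beta\leq1/2$. Then $\beta G'\leq\beta G+\ell/2$, so $\ell$ cancels
when \eqref{eq:newshare} is substituted into \eqref{eq:loss}. Hence
\[
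 g(Q,X)\leq z(Q)+3\alpha G\,c(Q)+\beta G
 \leq\frac A\alpha+36\alpha^2n\,B+\Bigl(24\alpha^2n+\frac3{2\alpha}\Bigr)C .
\]
If $\beta>1/2$, then Lemma~\ref{lem:basic}(a) and \eqref{eq:parts} give
\[
 g(Q,X)\leq G\leq2\beta G\leq\Bigl(48\alpha^2n+\frac1\alpha\Bigr)C .
\]
In both cases $g(Q,X)\leq\bigl(48\alpha^2n+\frac3{2\alpha}\bigr)y(Q)$.

\step{Running time.}
The programs \eqref{eq:primal} and \eqref{eq:dual} can be written down after
$2^n$ matching computations. For width at most two, we separate the
constraints of \eqref{eq:primal} instead. They say that $x(S)\geq v(S)$ for
all $S$, where $x_p=s_p+t+h_p\geq0$. Pad each pool to two vertices with
isolated vertices, and join these two vertices by an extra, possibly
parallel, edge of weight $x_p$. The maximum weight of a matching in the new
graph is $\max_S\{v(S)+x(N\setminus S)\}$, and the countries whose extra edge
is unused form a maximizing $S$. A constraint is violated exactly when this
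weight exceeds $x(N)$. The ellipsoid method now finds in polynomial time an
optimal primal solution and an optimal dual solution of polynomial support
\cite{GLS88}.
\end{proof}

\begin{remark}
In the committed model, the stability and ratio bounds use only the
superadditivity of $\nu$ and the inequality \eqref{eq:budget}. They therefore
hold for any superadditive way of valuing pooled resources whose games all
have a nonempty core.
\end{remark}

\section{Lower bounds}\label{sec:lower}

The lower bound uses markets with two bottleneck countries. A stable rule
must pay one of them. In a market with a single bottleneck, however, many
disjoint coalitions can each create a second one, and the rule cannot
compensate all of them.

\begin{theorem}\label{thm:lower}
Let $0<\alpha\leq1$. In both models, every $\alpha$-stable rule on
unit-weight bipartite markets of width at most two has withholding ratio at
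least $\alpha^2n/18$.
\end{theorem}

\subsection{Markets with bottlenecks}

Let $K\geq2$, and let $B_1,\ldots,B_K$ be disjoint \textbf{blocks} of $m$
countries each. Choose a \textbf{hub} $b_j\in B_j$ in each block. Countries
outside the blocks have empty pools. A country in $B_j$ owns an
\emph{entry} vertex if $j>1$ and an \emph{exit} vertex if $j<K$. If it owns
both, they are adjacent. For $j<K$, every exit of $B_j$ is adjacent to every
entry of $B_{j+1}$. All weights are one. Each edge joins an entry to an exit,
so the graph is bipartite.

For a nonempty set $J\subseteq\{1,\ldots,K\}$, obtain the market $H_J$ by
emptying the pools of $B_j\setminus\{b_j\}$ for all $j\in J$.

\begin{lemma}\label{lem:series}
In $H_J$, let $n_j(S)$ be the number of countries in $S\cap B_j$ with a
nonempty pool. Then $u(S)=\min_jn_j(S)$. In particular, $G=1$.
\end{lemma}

\begin{proof}
The domestic edges in $V_S$ form a matching of size
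$s(S)=\sum_{1<j<K}n_j(S)$. One country with a nonempty pool from each block
gives an augmenting path, and there are $\min_jn_j(S)$ disjoint such paths.
For the reverse inequality, fix $j$. In $V_S$, the entries of
$B_2,\ldots,B_j$ and the exits of $B_j,\ldots,B_{K-1}$ form a vertex cover of
size $s(S)+n_j(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the rule have finite ratio $\lambda$. Put
$m=\lceil2/\alpha\rceil\leq3/\alpha$ and $K=\lfloor n/m\rfloor$. We claim
that
\begin{equation}\label{eq:lower}
 \lambda\geq\alpha(K-1)/4 .
\end{equation}
This is trivial for $K\leq1$, so let $K\geq2$. Write $y^i$ and $y^{ij}$ for
the shares in $H_{\{i\}}$ and $H_{\{i,j\}}$.

\step{One of two hubs must be paid.}
Let $i\neq j$. In $H_{\{i,j\}}$, form a coalition from $b_i$, $b_j$ and a
country of smallest share in each other block. Its gain is one. The members
chosen from the other blocks receive at most $1/m\leq\alpha/2$ in total,
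because the blocks are disjoint and all shares sum to one. Stability gives
\begin{equation}\label{eq:hubs}
 y^{ij}_{b_i}+y^{ij}_{b_j}\geq\alpha/2 .
\end{equation}

\step{Every block can create a bottleneck.}
In $H_{\{i\}}$, let the coalition $B_j$ withhold all its vertices except
those of its hub. The reported market is $H_{\{i,j\}}$. The withheld domestic
edges remain available in the private pool, so $d(M)\geq0$. Therefore
\begin{equation}\label{eq:block}
 y^{ij}_{b_j}\leq\lambda\,y^i(B_j).
\end{equation}

\step{Sum over all pairs.}
Add \eqref{eq:block} over all ordered pairs $i\neq j$. By \eqref{eq:hubs},
the left sides total at least $\binom K2\alpha/2$. The right sides total at
most $\lambda K$. This proves \eqref{eq:lower}. Since $K>\alpha n/3-1$ and
$\alpha\leq1\leq\lambda$, we get
$\lambda\geq\alpha^2n/12-\alpha/2\geq\alpha^2n/12-\lambda/2$, as required.
\end{proof}

The manipulating coalitions in \eqref{eq:lower} have $\lceil2/\alpha\rceil$
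members. Thus under any $2/3$-stable rule, some three countries can multiply
their gain by $\Omega(n)$, or raise it from zero.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{Lower bounds.}
A rule of finite ratio $\lambda$ is $(1/\lambda)$-stable by
Lemma~\ref{lem:basic}(c). Theorem~\ref{thm:lower} gives $\lambda^3\geq n/18$,
so $\lambda\geq n^{1/3}/3$. An $\alpha$-stable rule also satisfies
$\lambda\geq\alpha^2n/18$.

\step{Upper bound in (a).}
For $n\leq3$, equal shares have ratio at most $3$ by
Lemma~\ref{lem:basic}(b). For $n\geq4$, put
$\alpha_0=1/\lceil4n^{1/3}\rceil\leq1/6$. Theorem~\ref{thm:rule} with this
parameter gives ratio at most $3n^{1/3}+6n^{1/3}+3/2\leq10n^{1/3}$.

\step{Upper bound in (b).}
If $n\geq4$ and $\alpha\leq1/6$, apply Theorem~\ref{thm:rule} with parameter
$\max\{\alpha,\alpha_0\}$. The ratio is at most $48\alpha^2n+10n^{1/3}$.
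Otherwise, divide nine tenths of the gain as in Theorem~\ref{thm:twothirds}
and one tenth equally. This rule is $3/5$-stable. By
Lemma~\ref{lem:basic}(b), its ratio is at most $10n$, which in this case is
at most $360(n^{1/3}+\alpha^2n)$.
\end{proof}

\subsection{Rules that pay only contributors}

A country is \textbf{null} if adding it never changes the gain of a
coalition. The rule \eqref{eq:shares} pays null countries. Rules that depend
only on the gain game must do so to achieve a sublinear ratio. The next
result applies, for example, to the Shapley value.

\begin{proposition}\label{prop:null}
Let $n\geq4$. Suppose that a rule on unit-weight markets has shares that
depend only on the gain game and vanish for null countries. Then its
withholding ratio is at least $\lfloor n/2\rfloor/2$ in both models.
\end{proposition}

\begin{proof}
For $T\subseteq N$ with $|T|\geq2$, let $u_T(S)$ be one if $S\supseteq T$ and
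zero otherwise. Take two vertices owned by different members of $T$, and join
them by two internally disjoint paths. The interior of the first path
consists of two consecutive vertices for each country in $T$. The interior of
the second consists of two consecutive vertices for each country in $N$.
These domestic edges cover all vertices except the two ends, and the two
paths are the only augmenting paths. So the gain game is $u_T$. Any $i\in T$
can turn it into $u_N$, with $d(M)\geq0$, by withholding its two vertices on
the first path.

Let $T$ consist of $\lfloor n/2\rfloor$ countries with the smallest shares
under $u_N$. Then $N\setminus T$ receives at least $1/2$ under $u_N$ and
nothing under $u_T$. Some $i\in T$ receives at most $1/|T|$ under $u_T$. The
coalition $(N\setminus T)\cup\{i\}$ can therefore raise its gain from at most
$1/|T|$ to at least $1/2$.
\end{proof}

\section{Two boundary cases}\label{sec:boundary}

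\subsection{One vertex per country}

The lower bound passes augmenting paths through domestic edges. Ordinary
matching games have no such edges, and there the dependence on $n$
disappears.

\begin{theorem}\label{thm:widthone}
On markets of width at most one with arbitrary nonnegative weights, there is
a polynomial-time rule with withholding ratio at most $4$ in both models.
\end{theorem}

\begin{proof}
Identify each vertex with its owner. Here $s=0$ and $u=v$. Scan the edges by
nonincreasing weight, breaking ties by a fixed order on pairs of countries,
and let $F$ be the greedy matching. Let $f_p$ be the weight of the edge of
$F$ at $p$, or zero if there is none. Every edge $pp'$ has
$\max\{f_p,f_{p'}\}\geq w(pp')$, so $f(S)\geq v(S)$ for all $S$. Thus
$G\leq f(N)=2w(F)\leq2G$. The rule carries out any maximum-weight matching
and sets $y=Gf/f(N)$, or $y=0$ if $G=0$. In either case $f/2\leq y\leq f$.

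We claim that deleting the vertex of a country $i\in Q$ does not increase
$f(Q)$. Let $F'$ be the greedy matching after the deletion, and assume
$F'\neq F$. Consider an edge of the symmetric difference $F\triangle F'$ that
is not incident to $i$. One of the two scans rejected it, so it meets an
earlier edge of $F\triangle F'$. It follows that $F\triangle F'$ is a single
path $e_1,\ldots,e_j$ starting at $i$, and that its edges are scanned in this
order. The value of $f$ at the vertex between $e_a$ and $e_{a+1}$ changes by
at most $w(e_a)-w(e_{a+1})$, and at the last vertex by at most $w(e_j)$.
These bounds sum to $w(e_1)$, which is exactly what $i$ loses. This proves
the claim.

Deleting the vertices of $X$ one at a time gives $f'(Q)\leq f(Q)$. Since
$d(M)=\nu(Y)\leq v(Q)$,
\[
 g(Q,X)\leq f'(Q)+v(Q)\leq2f(Q)\leq4y(Q).\qedhere
\]
\end{proof}

\subsection{Rematching with arbitrary weights}

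In setting~(R), the programme can choose a maximum matching that covers every
vertex of $M_0$. Weights can remove this freedom, and then equal shares are
almost optimal.

\begin{proposition}\label{prop:weighted}
Let $n\geq3$. In the rematching model with arbitrary nonnegative weights,
every rule has withholding ratio at least $n-2$, while equal shares have
ratio at most $n$.
\end{proposition}

\begin{proof}
The upper bound is Lemma~\ref{lem:basic}(b). For the lower bound, let $m=n-2$
and $0<\varepsilon<1/2$. Take the path with vertices $0,1,\ldots,6m+1$. Give
the edges $\{2j,2j+1\}$ weight $1+\varepsilon$ and the other edges weight
one. For $p\leq m$, country $p$ owns $6p-5,\ldots,6p$, so $s_p=3$. The two
remaining countries own one end each. Then $G=1+(3m+1)\varepsilon$, and some
country $p\leq m$ has $y_p\leq G/m$.

Let this country withhold $6p-3$ and $6p-2$, so that $s'_p=2$. The reported
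graph consists of two paths, each with an odd number of vertices. Its unique
maximum-weight matching consists of all remaining heavy edges, and leaves
$6p-4$ and $6p-1$ uncovered. The private pool thus has value
$2+2\varepsilon$, and the country gains at least $(2+2\varepsilon)+2-3>1$.
The ratio is therefore at least $m/G$. Let $\varepsilon$ tend to zero.
\end{proof}

\section{Conclusions}

With transferable payoffs, every coalition in a partitioned matching game can
be given two thirds of what it would gain by leaving. If coalitions may
withdraw part of their pools, the best guarantee is $\Theta(n^{-1/3})$, both
for committed reports and for unit weights with rematching. In these settings
core selections such as the nucleon guarantee nothing once $n\geq3$, and the
Shapley value guarantees only $O(1/n)$.

Three questions remain open. Can a ratio of order $n^{1/3}$, or any sublinear
ratio, be achieved in polynomial time for unbounded width? What is the
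optimal ratio for ordinary matching games, which lies between $3/2$ and $4$
for $n\geq3$? Finally, the proof of the lower bound in
Theorem~\ref{thm:main}(a) uses coalitions of about $n^{1/3}$ countries. How
does the trade-off with stability change when only a bounded number of
countries can coordinate their reports?

\end{document}
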